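# The Price of Double Robustness in Mass-Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case cost of double robustness when a population mean is estimated from a nonprobability sample and a reference sample. Take any propensity model and any outcome model, each of which alone permits estimation at rate $n^{-\gamma}$, where $0<\gamma\le 1/2$. We construct one estimator that attains $n^{-\gamma/(2-\gamma)}$ whenever either model is correct. No smoothness, convexity or entropy condition is needed. We also give two models for which no estimator does better, up to a logarithmic factor. In particular, two root-$n$ models always admit a doubly robust estimator with rate $n^{-1/3}$, and the exponent $1/3$ cannot be improved. A loss already occurs with two categorical balance scores that have known margins. In our example the minimax rate is $n^{-1/2}$ under each model and exactly $n^{-3/7}$ under their union.

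## 1. Introduction

This paper asks whether two good estimators of a population mean, each valid under its own model, can always be merged into an equally good doubly robust estimator. They cannot, and we find how large the loss can be.

Inference with a nonprobability sample usually takes one of two routes. The analyst models selection and reweights the sample, or models the outcome and mass-imputes it into a probability sample. Doubly robust estimators require only one of the two models to be correct (Robins, Rotnitzky and Zhao, 1994; Chen, Li and Wu, 2020). Kalay (2021) seeks this protection by matching on a propensity score and a prognostic score together, following Antonelli et al. (2018); see also Yang and Zhang (2020). His argument is that the second score adds robustness while leaving the root-$n$ rate intact. His motivation is that the true functional forms may be far from linear. This raises the question of whether the rate survives when the two models are arbitrary.

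We answer the question in terms of minimax risk.

1. If $k$ observations give accuracy $r\ge k^{-1/2}$ under each model separately, then $O(k^2r)$ observations give accuracy $O(r)$ under their union (Theorem 1). Rate $n^{-\gamma}$ thus becomes at worst $n^{-\gamma/(2-\gamma)}$.
2. In a simple double score problem, each model has rate $n^{-1/2}$ and the union has rate exactly $n^{-3/7}$ (Theorem 2).
3. For every $\gamma\le1/2$, the exponent $\gamma/(2-\gamma)$ is sharp (Theorem 3).

Robins and Rotnitzky (2001) studied the existence of doubly robust estimators through estimating functions. Later results on rates use the structure of the models. This structure may be smoothness of the nuisance functions (Robins et al., 2008; Newey and Robins, 2018), the complexity of a function class (Hirshberg and Wager, 2021), or regularity of regressions on fitted scores (Benkeser et al., 2017; Bonvini et al., 2024). Gu et al. (2026) and Gu (2026) obtain optimal rates in terms of the approximation and stochastic errors of black-box learners. Theorem 1 assumes only that each model allows the *mean* to be estimated.

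On the negative side, Balakrishnan, Kennedy and Wasserman (2023), Jin and Syrgkanis (2024) and Bonvini et al. (2024) give lower bounds when only the errors of pilot estimators are known. Those bounds hold within a single model, so they do not measure the cost of not knowing which model is right. Cai and Low (2004) study unions of convex parameter spaces, but for linear functionals in Gaussian noise. To our knowledge, neither the general upper bound nor the separations given here were known.

Section 2 builds the estimator and bounds its risk. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2. Mass-Imputation with Two Arbitrary Models

Covariates $x$ take values in a standard Borel space. They have law $P$ in the nonprobability sample $S_A$ and law $Q$ in the population. The outcome $y$ is binary, with prognostic score $g(x)=E[y\mid x]$. An outcome in $[0,1]$ reduces to this case if it is replaced by a Bernoulli variable with mean $y$.

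**Assumption 1.** $S_A$ consists of $n$ independent draws of $(x,y)$ with $x\sim P$. The probability sample $S_B$ consists of $n$ independent draws of $x\sim Q$ and is independent of $S_A$. The function $g$ is the same in $S_A$ and in the population.

**Assumption 2.** The weight $w=dQ/dP$ exists and lies in $[1/\kappa,\kappa]$, for a fixed $\kappa\ge4$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $\nu f$ for $\int f\,d\nu$. The population mean is
$$\mu=Qg=\langle w,g\rangle .$$

A *propensity model* $\mathcal M_1$ is any restriction on the pair $(P,w)$, with $g$ left free. An *outcome model* $\mathcal M_2$ is any restriction on the pair $(P,g)$, with $w$ left free subject to Assumption 2. Parametric, sparse, smooth, shape-constrained and balance score models all have this form.

**Assumption 3.** The law of the data belongs to $\mathcal M_1\cup\mathcal M_2$.

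The minimax risk of a model, over possibly randomized estimators, is
$$R_n(\mathcal M)=\inf_T\sup_{\mathcal M}E|T-\mu| .$$

For the rest of this section, fix an integer $k$ and a number $r\in[k^{-1/2},1]$. For $s=1,2$, suppose that an estimator $T_s$ based on samples of size $k$ has risk $O(r)$ on $\mathcal M_s$. We assume nothing about $T_s$ outside $\mathcal M_s$. Implied constants in this section depend only on $\kappa$.

We may suppose that $T_s\in[0,1]$ and that
$$E(T_s-\mu)^2\lesssim r^2\quad\text{on }\mathcal M_s. \tag{1}$$
Indeed, the median of five independent copies has error above $t$ with probability $O((r/t)^3)$, and replacing $k$ by $5k$ changes only constants.

Put $L=\lceil kr\rceil$ and $H=\kappa+1$. Let $[z]_a$ denote $z$ clipped to $[-a,a]$.

### 2.1. The Estimator

The idea is to let each estimator look for errors in the fit produced by the other. An estimator may move the final answer only by as much error as it has demonstrated. Every step uses fresh observations, and the fitting routines $F_1,F_2$ are defined in Section 2.2.

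**Step-1.** Use $T_1$ to fit a weight $\hat w$ and $T_2$ to fit a prognostic score $\hat g$, as in Lemma 3. Write $u=w-\hat w$ and $v=g-\hat g$.

**Step-2.** From $k$ observations of each sample, compute the usual doubly robust estimate
$$\hat\mu_0=\frac1k\sum_{S_B}\hat g(x_i)+\frac1k\sum_{S_A}\hat w(x_i)\{y_i-\hat g(x_i)\}.$$

**Step-3.** For both signs, compute
$$d_1^\pm=F_1(\hat w\pm v)-\hat w,\qquad d_2^\pm=F_2(\hat g\pm u)-\hat g .$$
Although $u$ and $v$ are unknown, these fits can be computed from data by Lemma 1.

**Step-4.** Define the gains
$$G_1=\max_\pm\big(\pm2\langle d_1^\pm,v\rangle-\|d_1^\pm\|^2\big)_+,\qquad 
G_2=\max_\pm\big(\pm2\langle d_2^\pm,u\rangle-\|d_2^\pm\|^2\big)_+ .$$
Obtain estimates $\hat G_1,\hat G_2$ from sample means of $k$ observations, using
$$\langle d,v\rangle=E_A[d(x)\{y-\hat g(x)\}],\qquad \langle d,u\rangle=Qd-P(d\hat w).$$

**Step-5.** Report
$$\hat\mu=\hat\mu_0+[T_1-\hat\mu_0]_{\hat G_1/2}+[T_2-\hat\mu_0]_{\hat G_2/2}. \tag{2}$$

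Testa, Chiaromonte and Roeder (2025) also clip a doubly robust correction. Their purpose is to limit the damage when both models fail.

### 2.2. Asymptotic Results

Let $f^{(1)}=w$ and $f^{(2)}=g$. Call a function $q$ with $|q|\le3H$ a *query*. The first lemma turns an estimator of one number into a random function that is accurate in the direction of a given query.

**Lemma 1.** For $s=1,2$ and every query $q$, there is a random function $\alpha_s(q)$ such that, on $\mathcal M_s$,
$$E\|\alpha_s(q)\|^2\lesssim kr^2,\qquad E\langle\alpha_s(q)-f^{(s)},q\rangle^2\lesssim r^2 .$$
Let $a\in[-1,1]$ and a function $b$ with $|b|\le2H$ be known. Whether or not $\mathcal M_s$ holds, $\alpha_s(q)$ can be computed from $T_s$ and an expected number $O(k)$ of observations in each of these cases:

1. $q=ag+b$ and $s\in\{1,2\}$;
2. $q=aw+b$ and $s=2$.

*Proof.* Appendix A.1.

We insert these functions into the recursion of Frank and Wolfe (1956). For a target $h$ with $|h|\le H$, set $f_0=0$ and
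$$f_t=\Big[\frac{t-1}{t+1}f_{t-1}+\frac2{t+1}\,\alpha_s\Big(\frac tL(h-f_{t-1})\Big)\Big]_H,\qquad t=1,\dots,L, \tag{3}$$
with fresh data in each round. Define $F_s(h)=f_L$.

**Lemma 2.** On $\mathcal M_s$, for $1\le t\le L$,
$$E\big(\|h-f_t\|^2-\|h-f^{(s)}\|^2\big)_+\lesssim Lr/t .$$

*Proof.* Appendix A.2.

Thus $F_s(h)$ approximates $h$ nearly as well as the unknown function $f^{(s)}$ does. The choice $h=f^{(s)}$ learns that function. This works directly for $g$. The queries needed for $F_1(w)$ cannot be simulated from the data, so $w$ requires a further aggregation step.

**Lemma 3.** From an expected number $O(kL)$ of observations one can compute $\hat w\in[1/\kappa,\kappa]$ and $\hat g\in[0,1]$ such that
$$E\|\hat w-w\|^2\lesssim r\ \text{ on }\mathcal M_1,\qquad E\|\hat g-g\|^2\lesssim r\ \text{ on }\mathcal M_2 .$$

*Proof.* Appendix A.3.

When only one model is correct, Lemma 3 bounds the error of $\hat\mu_0$ by $O(\sqrt r)$. The corrections in (2) improve this to $O(r)$.

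**Theorem 1.** There is a constant $C$, depending only on $\kappa$, such that the following holds for every propensity model and every outcome model. If $k^{-1/2}\le r\le1$ and $R_k(\mathcal M_s)\le r$ for $s=1,2$, then
$$R_n(\mathcal M_1\cup\mathcal M_2)\le Cr\qquad\text{for all }n\ge Ck^2r .$$
In particular, if both risks tend to zero, so does the risk over the union. If both are $O(n^{-\gamma})$ with $0<\gamma\le1/2$, then
$$R_n(\mathcal M_1\cup\mathcal M_2)=O\big(n^{-\gamma/(2-\gamma)}\big).$$

*Proof.* Appendix A.4.

## 3. Limits of Inference with a Nonprobability Sample

The models in this section are fixed and do not change with $n$. The lower bounds apply to all estimators.

### 3.1. Two Categorical Scores

Let $x=(z_1,z_2)$ consist of two categorical scores. The categories are arranged in blocks $b=1,2,\dots$, and block $b$ has $4^b$ categories. Under $P$, each score gives mass $8^{-b}$ to each category of block $b$. The $j$th category therefore has mass $p_j\asymp j^{-3/2}$. These margins are known, and the joint law of the scores is otherwise arbitrary.

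With this common restriction on $P$, let
$$\mathcal M_1:\ w\text{ depends only on }z_1,\qquad\qquad\mathcal M_2:\ g\text{ depends only on }z_2 .$$
Assumption 3 now says that one of the two scores is a valid balance score.

**Theorem 2.** For these models,
$$R_n(\mathcal M_1)\asymp R_n(\mathcal M_2)\asymp n^{-1/2},\qquad R_n(\mathcal M_1\cup\mathcal M_2)\asymp n^{-3/7}.$$

*Proof.* Appendix A.5.

In the rare categories, each model alone needs only pairs of observations that match on its own score. Deciding between the models needs observations that have a match on each score, and these are much scarcer.

### 3.2. The Worst Case

Fix $\gamma\in(0,1/2]$. For every sufficiently large integer $J$, put
$$\delta=J^{-\gamma/(2-2\gamma)},\qquad p=\delta/J,\qquad\Lambda=(\log J)^4 .$$
Consider covariate laws $P$ of the following form. Every covariate value records $J$. There are $J$ groups, each of mass $p(1+\Lambda)$, and one further atom holds the remaining mass. Group $j$ has three parts:

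- *Ordinary units* $(j,\zeta)$, of total mass $p$, with $\zeta$ uniform on $[0,1]$.
- Finitely many *markers*. A marker is an atom $(j,s,t,\ell)$ with side $s\in\{1,2\}$, value $|t|\le J^{3/4}$ and pattern $\ell\in\mathbb N$. Its mass is $p\lambda$, and we call $\lambda$ its *size*.
- One filler atom holding the rest of the group's mass. Thus $\sum\lambda\le\Lambda$ within each group.

The markers and their sizes are unknown, subject to
$$\frac1J\sum_{\text{all markers}}\lambda|t|^{3/2}\le2000. \tag{4}$$

Let $\chi_\ell$ be the $\ell$th Rademacher function on $[0,1]$. Define $K_s(x,x')=t\chi_\ell(\zeta)/p$ when $x=(j,\zeta)$ and $x'=(j,s,t,\ell)$, and $K_s=0$ otherwise. The two scores are the group-level averages
$$z_s(x)=\int K_s(x,x')\,dP(x').$$
With $P$ ranging over all these laws, for all $J$, define
$$\mathcal M_1:\ |z_1|\le1,\ \ w=1+\tfrac12z_1,\qquad\qquad\mathcal M_2:\ |z_2|\le1,\ \ g=\tfrac12+\tfrac12z_2 .$$

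**Theorem 3.** For these models:

1. A weighting estimator has root mean squared error $O(n^{-\gamma})$ uniformly on $\mathcal M_1$. A mass-imputation estimator has the same property on $\mathcal M_2$.
2. There is $c>0$ such that, for all large $n$, every estimator $T$ satisfies
$$\sup_{\mathcal M_1\cup\mathcal M_2}\Pr\Big\{|T-\mu|\ge c\,(n\log^4n)^{-\gamma/(2-\gamma)}\Big\}\ge0.48 .$$

*Proof.* Appendix A.6.

Take $\gamma=1/2$. By Chebyshev's inequality, each model alone admits uniformly valid 95% confidence intervals of length $O(n^{-1/2})$. On the union, no uniformly valid 95% interval has length uniformly $O_p(n^{-\beta})$ for any $\beta>1/3$, because its midpoint would contradict part 2.

## 4. Conclusion

Whenever a propensity model and an outcome model each permit uniformly consistent estimation of the mean, their union does too. The rate need not be preserved. The best exponent that can be guaranteed from two models with exponent $\gamma$ is exactly $\gamma/(2-\gamma)$. A proof that a doubly robust procedure is uniformly root-$n$ must therefore use more than the root-$n$ accuracy of its two ingredients.

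The results have limits. A logarithmic factor separates Theorems 1 and 3, and we treat only independent samples of equal size. The aggregation step in Lemma 3 takes exponential time. Both lower bounds use partial knowledge of $P$, and in Theorem 3 the scores themselves depend on $P$. Theorem 1 also covers a fully known or wholly unrestricted $P$, but we do not know whether it is sharp in those cases.

## References

Antonelli, J., Cefalu, M., Palmer, N., and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. *Biometrics*, 74.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. ar​Xiv:2305.04116.

Benkeser, D., Carone, M., van der Laan, M. J., and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika*, 104.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

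Cai, T. T., and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32.

Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, Y., Li, P., and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, 115.

Frank, M., and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A., and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49.

Jin, J., and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

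Kalay, A. F. (2021). Double robust mass-imputation with matching estimators. arXiv:2110.09275.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Newey, W. K., and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J. M., and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: Some questions and an answer". *Statistica Sinica*, 11.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89.

Sundararajan, M., Taly, A., and Yan, Q. (2017). Axiomatic attribution for deep networks. *Proceedings of ICML*.

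Testa, L., Chiaromonte, F., and Roeder, K. (2025). Rescuing double robustness: Safe estimation under complete misspecification. arXiv:2509.22446.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Yang, S., and Zhang, Y. (2020). Multiply robust matching estimators of average and quantile treatment effects. arXiv:2001.06049.

## A. Proofs

### A.1. Lemma 1

We first prove a general result. It integrates the influence of one observation along a path, in the spirit of the integrated gradients of Sundararajan, Taly and Yan (2017).

**Result 1.** Let $\nu_0,\nu_1$ be probability laws with $\nu_0/2\le\nu_1\le2\nu_0$, and let $f$ be bounded. Let $T$ be a bounded statistic of $k$ independent draws from a law $\nu$ and of independent auxiliary data $W$. Suppose that $E(T-\nu f)^2\le\rho^2$ for every $\nu$ on the segment from $\nu_0$ to $\nu_1$. Then one can compute a function $\varphi$ from $W$, $2k$ draws from $\nu_0$ and a Poisson$(2k)$ number of draws from $\nu_1$, such that
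$$E\operatorname{Var}_{\nu_0}(\varphi)\lesssim k\rho^2,\qquad E\{(\nu_1-\nu_0)(\varphi-f)\}^2\lesssim\rho^2 .$$

*Proof.* Let $S(z_1,\dots,z_{2k})$ be the average of $T$ over all ordered $k$-tuples of distinct indices, with the same $W$ throughout. Let the $2k$ arguments be independent draws from some $\nu$ on the segment. Jensen's inequality gives $E(S-\nu f)^2\le\rho^2$.

Take the Hoeffding decomposition of $S$ given $W$. The variance of its degree-$d$ part is $\binom kd/\binom{2k}d\le2^{-d}$ times that of the symmetrized $T$. Let $E_i$ integrate coordinate $i$ against $\nu$. The two sums below weight the degree-$d$ variance by $d$ and $d^2$ respectively, so
$$\sum_iE(S-E_iS)^2\le\rho^2,\qquad E\Big\{\sum_i(S-E_iS)\Big\}^2\le2\rho^2. \tag{A.1}$$

Start from $Z(0)\sim\nu_0^{\otimes2k}$. During $t\in[0,1]$, replace each coordinate independently at rate one by a fresh draw from $\nu_1$. The coordinates of $Z(t)$ are independent with law $\bar\nu_t=e^{-t}\nu_0+(1-e^{-t})\nu_1$, and both $\nu_0$ and $\nu_1$ are at most $2\bar\nu_t$. Let $S_{i,t}(z)$ be $S(Z(t))$ with coordinate $i$ set to $z$. Define
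$$\varphi_t=\sum_iS_{i,t},\qquad\varphi=\frac1{1-e^{-1}}\int_0^1e^{-t}\varphi_t\,dt .$$

By Cauchy–Schwarz and (A.1),
$$E\operatorname{Var}_{\nu_0}(\varphi_t)\le4k\sum_iE\operatorname{Var}_{\bar\nu_t}(S_{i,t})\le4k\rho^2 .$$
The first claim follows by convexity.

For the second claim, note that $\nu_1-\bar\nu_t=e^{-t}(\nu_1-\nu_0)$. Compensating the jumps of $S(Z(t))$ gives
$$
\begin{aligned}
S(Z(1))-S(Z(0))&=\int_0^1\sum_i\{\nu_1S_{i,t}-S(Z(t))\}\,dt+M\\
&=(1-e^{-1})(\nu_1-\nu_0)\varphi+\int_0^1\sum_i\{\bar\nu_tS_{i,t}-S(Z(t))\}\,dt+M .
\end{aligned}
$$
Here $M$ is the terminal value of a martingale, and by (A.1),
$$EM^2=\int_0^1\sum_iE\,\nu_1\big[\{S_{i,t}-S(Z(t))\}^2\big]\,dt\le4\rho^2 .$$
The integral in the second line has $L^2$ norm at most $\sqrt2\rho$, again by (A.1). The left side is within $2\rho$ of $(1-e^{-1})(\nu_1-\nu_0)f$ in $L^2$. The triangle inequality gives the second claim. ∎

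*Proof of Lemma 1.* Put $c=1/(12H)$, so that $|cq|\le1/4$.

*Case $s=1$.* Let $W$ be a probability sample. Under both $\nu_0$ and $\nu_1$, let $x\sim P$. Let $y$ be Bernoulli with mean $1/2$ under $\nu_0$ and mean $1/2+cq(x)$ under $\nu_1$. The model $\mathcal M_1$ leaves the outcome free, so by (1), Result 1 applies to $T_1$ with $f(x,y)=w(x)y$ and $\rho\lesssim r$.

Set $\alpha_1(q)(x)=\varphi(x,1)-\varphi(x,0)$. Then
$$\|\alpha_1(q)\|^2\le4\operatorname{Var}_{\nu_0}(\varphi),\qquad(\nu_1-\nu_0)(\varphi-f)=c\langle\alpha_1(q)-w,q\rangle ,$$
which gives both bounds.

To draw from $\nu_0$, give an observation of $S_A$ a fair label. To draw from $\nu_1$ when $q=ag+b$, relabel an observation $(x,y)$ with a Bernoulli variable of mean $1/2+c\{ay+b(x)\}$.

*Case $s=2$.* Let $W$ be a nonprobability sample. Take $\nu_0=P$ and $\nu_1=(1+cq)P/(1+cPq)$. Along the segment, the density with respect to $P$ lies in $[3/5,5/3]$. The model $\mathcal M_2$ leaves the target population free, so Result 1 applies to $T_2$ with $f=g$. For any bounded $\psi$,
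$$(\nu_1-\nu_0)\psi=\frac{c\operatorname{Cov}_P(\psi,q)}{1+cPq}.$$
Hence $E\operatorname{Cov}_P(\varphi-g,q)^2\lesssim r^2$.

With $k$ more observations from $S_A$, set
$$\alpha_2(q)=\varphi-\frac1k\sum_i\{\varphi(x_i)-y_i\}.$$
Then $E\{P\alpha_2(q)-Pg\}^2\lesssim r^2+1/k\lesssim r^2$. Both bounds follow, since $kr^2\ge1$.

If $q=ag+b$, draw from $\nu_1$ by accepting an observation of $S_A$ with probability $(1+c\{ay+b(x)\})/2$. If $q=aw+b$, we may assume $a\ge0$, because the conclusions are unchanged when $q$ changes sign. Then $\nu_1\propto(1+cb)P+caQ$. Choose one of the two samples by a fair coin, and accept its next observation with probability $(1+cb(x))/2$ for $S_A$ or $ca/2$ for $S_B$. In both schemes the overall acceptance probability is bounded away from zero. ∎

### A.2. Lemma 2

Write $f=f^{(s)}$ and $D_t=\|h-f_t\|^2-\|h-f\|^2$. Let $\alpha_t$ be the answer to the query in round $t$, and put
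$$\epsilon_t=\langle\alpha_t-f,h-f_{t-1}\rangle .$$
Clipping cannot increase the distance to $h$. Also,
$$2\langle f-f_{t-1},h-f_{t-1}\rangle=D_{t-1}+\|f-f_{t-1}\|^2\ge D_{t-1}.$$
Expanding the square in (3) therefore gives
$$t(t+1)D_t\le(t-1)tD_{t-1}+4t|\epsilon_t|+4\|\alpha_t-f_{t-1}\|^2 .$$

Lemma 1, applied conditionally on the past, gives $E|\epsilon_t|\lesssim Lr/t$ and $E\|\alpha_t-f_{t-1}\|^2\lesssim kr^2\le Lr$. Summing over rounds bounds $t(t+1)D_t$ by a nonnegative variable with mean $O(tLr)$. ∎

### A.3. Lemma 3

Take $\hat g$ to be $F_2(g)$ truncated to $[0,1]$. It is computable by Lemma 1, and Lemma 2 gives its error bound.

For $w$, assume $\mathcal M_1$ and consider the infeasible run of (3) with $s=1$ and $h=w$. By the construction in A.1, the unknown $w$ enters this run only through the binary labels of the draws from $\nu_1$.

Let $\mathcal D$ collect all the other randomness in the run. It determines the total number $N$ of these labels. Given $\mathcal D$, each string $\xi\in\{0,1\}^N$ yields a computable output. Let $w_\xi$ be that output truncated to $[1/\kappa,\kappa]$. If $\Gamma$ is the conditional law of the labels in the infeasible run, Lemma 2 gives
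$$E\int\|w_\xi-w\|^2\,d\Gamma(\xi)\lesssim r. \tag{A.2}$$

Let $\Gamma_0$ be uniform on $\{0,1\}^N$. The Kullback–Leibler divergence of Bernoulli$(1/2+\epsilon)$ from Bernoulli$(1/2)$ is at most $4\epsilon^2$. Round $t$ has $2k$ labels on average, attached to fresh covariates. The chain rule and Lemma 2 give
$$E\,\mathrm{KL}(\Gamma\|\Gamma_0)\lesssim k\sum_{t=1}^L\frac{t^2}{L^2}E\|w-f_{t-1}\|^2\lesssim k\sum_{t=1}^L\frac{t^2}{L^2}\,\frac{Lr}t\lesssim kLr. \tag{A.3}$$
For the term $t=1$ we used $Lr\ge1$.

We now aggregate the candidates $w_\xi$. Form $kL$ fresh pairs $(x,I)$, where $I$ is a fair coin, $x\sim Q$ if $I=1$, and $x\sim P$ otherwise. The regression of $I$ on $x$ is $\pi=w/(1+w)$. Put $\pi_\xi=w_\xi/(1+w_\xi)$.

Predict the $I$'s in sequence by the weighted mean of the $\pi_\xi$, with weights proportional to $\Gamma_0(\xi)\exp(-\tfrac12\times\text{past squared loss})$. This is the exponentially weighted forecaster (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Let $\mathrm{Loss}_\xi$ be the total squared loss of $\pi_\xi$. Since $z\mapsto e^{-(I-z)^2/2}$ is concave on $[0,1]$, the total loss of the forecaster is at most
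$$-2\log\int e^{-\mathrm{Loss}_\xi/2}\,d\Gamma_0\le\int\mathrm{Loss}_\xi\,d\Gamma+2\,\mathrm{KL}(\Gamma\|\Gamma_0).$$

Let $\hat\pi$ be the average of the $kL$ predictors, and let $\|\cdot\|_*$ be the norm of $L^2((P+Q)/2)$. Taking expectations and using convexity,
$$E\|\hat\pi-\pi\|_*^2\le E\int\|\pi_\xi-\pi\|_*^2\,d\Gamma+\frac{2E\,\mathrm{KL}(\Gamma\|\Gamma_0)}{kL}.$$
By Assumption 2, $\|\cdot\|_*$ is equivalent to $\|\cdot\|$, and $z\mapsto z/(1+z)$ is bi-Lipschitz on $[1/\kappa,\kappa]$. By (A.2) and (A.3), $\hat w=\hat\pi/(1-\hat\pi)$ satisfies $E\|\hat w-w\|^2\lesssim r$. Computing $\hat w$ requires neither $\Gamma$ nor $w$. ∎

### A.4. Theorem 1

First run Steps 1–5 on unlimited streams of observations. The targets in Step-3 are bounded by $H$, and all their queries have the computable forms in Lemma 1.

Given Step-1, $\hat\mu_0$ has mean $\mu-\langle u,v\rangle$. All sample means in Steps 2 and 4 involve bounded functions, and $k^{-1/2}\le r$. Under every law, therefore,
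$$E|\hat\mu_0-\mu+\langle u,v\rangle|\lesssim r,\qquad E|\hat G_s-G_s|\lesssim r. \tag{A.4}$$
Completing the square shows that, again under every law,
$$G_1\le\|v\|^2,\qquad G_2\le\|u\|^2. \tag{A.5}$$

Now suppose that $\mathcal M_1$ holds. For $h=\hat w\pm v$, put
$$D^\pm=\|h-F_1(h)\|^2-\|h-w\|^2=\|\pm v-d_1^\pm\|^2-\|\pm v-u\|^2 .$$
Expanding the squares,
$$\pm2\langle d_1^\pm,v\rangle-\|d_1^\pm\|^2=\pm2\langle u,v\rangle-\|u\|^2-D^\pm .$$
Lemma 2, applied given Step-1, yields $E(D^\pm)_+\lesssim r$. Lemma 3 yields $E\|u\|^2\lesssim r$. Hence
$$E\big(|\langle u,v\rangle|-G_1/2\big)_+\lesssim r. \tag{A.6}$$

From (2),
$$|\hat\mu-T_1|\le\big(|T_1-\hat\mu_0|-\hat G_1/2\big)_++\hat G_2/2 .$$
The first term has mean $O(r)$ by (1), (A.4) and (A.6). The second has mean $O(r)$ by (A.4), (A.5) and Lemma 3. Thus $E|\hat\mu-\mu|\lesssim r$ on $\mathcal M_1$. The same argument proves the bound on $\mathcal M_2$, after exchanging the indices $1$ and $2$ and the triples $(w,\hat w,u)$ and $(g,\hat g,v)$.

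It remains to count observations. There are $O(L)$ queries. Each requests $O(k)$ draws plus a Poisson$(2k)$ number of draws, and the cost of a draw is dominated by a geometric variable with fixed parameter. The other steps use $O(kL)$ observations. The total is therefore dominated by a variable with mean and variance $O(kL)$, and $kL\le2k^2r$.

If $n\ge Ck^2r$ with $C$ large, Chebyshev's inequality shows that the data run out with probability $O(1/(kL))=O(r)$. On that event we report $1/2$. This proves the main bound. The statement about rates follows by taking $r\asymp k^{-\gamma}$ and $k\asymp n^{1/(2-\gamma)}$. ∎

### A.5. Theorem 2

Let $\hat P$ and $\hat Q$ be the empirical laws of the two samples. For a cutoff $b$ and categories $j$ in the first $b$ blocks, define
$$\hat w_j=\hat Q(z_1=j)/p_j,\qquad\hat g_j=\hat P(y=1,z_2=j)/p_j .$$
Set both to zero in later blocks. There are $O(4^b)$ retained categories, and the omitted ones have total mass $2^{-b}$.

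*Each model alone.* On $\mathcal M_1$ use $\hat P(y\hat w_{z_1})$, and on $\mathcal M_2$ use $\hat Q\hat g_{z_2}$. Each has bias $O(2^{-b})$ under its model. Each is also a two-sample U-statistic whose kernel has bounded conditional means and second moment $O(4^b)$. Its variance is thus $O(1/n+4^b/n^2)$. Taking $4^b\asymp n$ gives risk $O(n^{-1/2})$. The submodel with $w=1$ and constant $g$ gives the matching lower bound.

*Upper bound for the union.* Compute $\hat w=\hat w_{z_1}$ and $\hat g=\hat g_{z_2}$ from half of each sample, and apply the formula of Step-2 to the other halves. The functions $\hat w$ and $\hat g$ are independent, and their means $\bar w$ and $\bar g$ are bounded. The conditional bias is minus
$$\langle w-\bar w,g-\bar g\rangle+\langle w-\bar w,\bar g-\hat g\rangle+\langle\bar w-\hat w,g-\hat g\rangle .$$
The first term is $O(2^{-b})$ under either model. For a fixed function $\psi$, both $\langle\hat w,\psi\rangle$ and $\langle\hat g,\psi\rangle$ have variance $O(\|\psi\|^2/n)$. Also $E\|\hat g\|^2\lesssim1+4^b/n$. So the other two terms have second moment $O(1/n+4^b/n^2)$.

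In a retained category, $E\hat w_j^2$ and $E\hat g_j^2$ are $O(1+1/(np_j))$. By independence and Cauchy–Schwarz, the expected conditional variance is at most a constant times
$$\frac1n\int(1+E\hat w^2)(1+E\hat g^2)\,dP\lesssim\frac1n\Big(1+\sum_{j\text{ retained}}\frac1{n^2p_j}\Big)\lesssim\frac1n+\frac{2^{5b}}{n^3}.$$
Taking $2^b\asymp n^{3/7}$ gives risk $O(n^{-3/7})$.

*Lower bound for the union.* Fix a block $b$. Outside it, set $z_1=z_2$, $w=1$ and $g=1/2$. Inside it, write $z_1=(i,a)$ and $z_2=(j,a')$, where $i,j\le B=4^b/2$ and $a,a'\in\{\pm1\}$. Draw independent fair signs $\sigma_i$ and $\sigma'_j$, and put $s=a\sigma_i$ and $t=a'\sigma'_j$.

The table defines two priors. Its entries are densities with respect to the uniform measure of total mass $2^{-b}$ on the square of the block.

| | $P$ | $Q$ | $gP$ |
|---|---|---|---|
| Prior 1 | $1+\frac{st}2$ | $1+\frac s2+\frac t4+\frac{st}2$ | $\frac12+\frac t4+\frac{st}4$ |
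| Prior 2 | $1$ | $1+\frac s2+\frac t4$ | $\frac12+\frac t4$ |

Both priors give the required margins.

- Under Prior 1, $w=1+s/2$ and $g=1/2+t/(4+2st)\in[0,1]$. So $\mathcal M_1$ holds, and $\mu=1/2$.
- Under Prior 2, $g=1/2+t/4$ and $w\in[1/4,7/4]$. So $\mathcal M_2$ holds, and $\mu=1/2+2^{-b}/16$.

Condition on which observations fall in the block and on their indices $(i,j)$. These variables have the same law under both priors and are independent of the signs. The conditional likelihood is a product over observations, and its factors under the two priors differ only in their $st$ terms.

Suppose that every observation has an index, $i$ or $j$, that it shares with no other observation. Averaging over the sign at that index removes the observation's $st$ term. The two mixture likelihoods then coincide.

This condition fails only if some observation shares its $i$ with a second observation and its $j$ with a third, or shares both with the same one. The probability of that is at most
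$$\frac{(2n2^{-b})^3+(2n2^{-b})^2}{B^2}\lesssim n^32^{-7b}+n^22^{-6b}.$$
Choose $b$ with $2^b\asymp n^{3/7}$ and a large enough constant. The mixtures are then within $1/2$ in total variation, while their means $\mu$ differ by $2^{-b}/16$. Le Cam's two-point inequality gives risk $\gtrsim n^{-3/7}$. ∎

### A.6. Theorem 3

*Proof of part 1.* The data reveal $J$. Put $n_0=\delta^{-1/\gamma}$, so that $J=\delta^2n_0^2$. Let $K_s^M$ be $K_s$ with all markers of value $|t|>M$ ignored. Define
$$T_1=\frac1n\sum_{i\in S_A}y_i+\frac1{2n(n-1)}\sum_{i\ne i'\in S_A}y_iK_1^M(x_i,x_{i'}),$$
$$T_2=\frac12+\frac1{2n^2}\sum_{i\in S_B}\sum_{i'\in S_A}K_2^M(x_i,x_{i'}).$$

If $n\le n_0$, take $M=0$. The score $z_s$ is bounded on $\mathcal M_s$ and vanishes outside a set of mass $\delta$. So the bias is $O(\delta)=O(n^{-\gamma})$, and the variance is $O(1/n)$.

If $n>n_0$, take $M=(n/n_0)^{2\gamma}$. By (4), the bias of $T_s$ on $\mathcal M_s$ is $O(\delta M^{-1/2})=O(n^{-\gamma})$. Also by (4),
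$$V:=\frac1J\sum\lambda t^2\,1\{|t|\le M\}\lesssim\min(M^{1/2},J^{3/8}).$$
The kernel has second moment $O(JV)$. Its conditional mean given the marker has second moment $O(\delta V)$. Its conditional mean given the ordinary unit has second moment $O(\delta\Lambda V)$, by Cauchy–Schwarz. Since $\Lambda J^{3/8}\lesssim J^{1/2}=\delta n_0$,
$$\operatorname{Var}(T_s)\lesssim\frac1n+\frac{\delta\Lambda V}n+\frac{JV}{n^2}\lesssim\frac1n+\delta^2\frac{n_0}n+\delta^2\Big(\frac{n_0}n\Big)^{2-\gamma}\lesssim n^{-2\gamma}.$$
The last step uses $n^{-2\gamma}=\delta^2(n_0/n)^{2\gamma}$. ∎

Part 2 uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). We need a version with a small negative part, which we then apply recursively.

**Result 2.** There is an absolute constant $C$ with the following property. For every integer $D\ge1$ there are finitely many nodes $\lambda_i\in[0,CD^2]$ and real weights $c_i$ such that
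$$\psi(1)-\psi(0)=\sum_ic_i\psi(\lambda_i)\quad\text{for every polynomial }\psi\text{ of degree at most }D. \tag{A.7}$$
Moreover, the quantities
$$\tau=\sum_i|c_i|,\qquad\tau_\pm=\sum_{i:\ \pm c_i>0}|c_i|\,|1-\lambda_i|^{3/2}$$
satisfy
$$\tau\le\tfrac18,\qquad\tau_-\le\tfrac18,\qquad\tau\tau_+\le\tfrac1{16},\qquad\sum_i|c_i|\lambda_i\le2 .$$

*Proof.* Let $R$ be large. Interpolate at the $D+1$ Chebyshev extrema of $[R^3,R^3(1+D^2)]$. For $z\in\{1,R\}$, this gives a signed measure $\varrho_z$ on those points with $\int\psi\,d\varrho_z=\psi(z)$ whenever $\deg\psi\le D$.

The Lagrange weights alternate in sign. So the total variation of $\varrho_z$ equals the absolute value at $z$ of the Chebyshev polynomial of that interval. This is at most
$$\cosh\{D\operatorname{arccosh}(1+2/D^2)\}\le\cosh2<4 .$$

Put $I_z=\int\lambda^{-1}d\varrho_z$ and $A=(1-I_1)/(1-RI_R)$. Since $|I_z|\le4R^{-3}$, we have $A\to1$ as $R\to\infty$, uniformly in $D$. Place weight $A/R$ at the node $R$. On the Chebyshev points place the signed measure
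$$c'(d\lambda)=\lambda^{-2}(\varrho_1-AR\varrho_R)(d\lambda).$$
The first moment of these weights is $A+I_1-ARI_R=1$. For $2\le m\le D$, the $m$th moment is $AR^{m-1}+1-AR^{m-1}=1$. Add a weight at $0$ that makes all the weights sum to zero. This proves (A.7).

For $0\le\beta\le2$, we have $\int\lambda^\beta\,d|c'|\lesssim R^{3\beta-5}$. It follows that
$$\tau=O(R^{-1}),\quad\tau_+=O(R^{1/2}),\quad\tau_-=O(R^{-1/2}),\quad\sum_i|c_i|\lambda_i=A+O(R^{-2}).$$
A sufficiently large fixed $R$ completes the proof. ∎

*Proof of part 2.* Choose the smallest admissible $J$ with $2np(1+\Lambda)\le1$, and let $D=\lceil\log J\rceil$. Since $p=\delta^{(2-\gamma)/\gamma}$,
$$\delta\asymp(n\log^4n)^{-\gamma/(2-\gamma)}.$$
We construct two priors under which the groups are independent and identically distributed.

*(i) One group.* Each group has a hidden pattern $\ell$, uniform on $\{1,\dots,4^DJ^4\}$, which all its markers carry. Independently of $\ell$, it has a *configuration* $\theta$. This consists of a sign $\eta\in\{\pm1\}$ and a finite list of markers, given by their sides, values and sizes. The sizes of coinciding markers are added.

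On the ordinary units set
$$w=1+\tfrac12\chi_\ell(\zeta),\qquad g=\tfrac12+\tfrac12\eta\chi_\ell(\zeta).$$
Everywhere else set $w=1$ and $g=1/2$. Then
$$\mu=\frac12+\frac\delta{4J}\sum_{j=1}^J\eta_j. \tag{A.8}$$
Define the two specification errors of a configuration by
$$e_1(\theta)=1-\sum_{\text{side }1}\lambda t,\qquad e_2(\theta)=\eta-\sum_{\text{side }2}\lambda t .$$
If $e_s(\theta)=0$ in every group and (4) holds, then the law belongs to $\mathcal M_s$.

Each group has the same fixed mass under $P$ and $Q$, so the group memberships of the observations carry no information. Condition on them. Except with probability $J/(D+1)!=o(1)$, no group contains more than $D$ observations. We work on this event.

Let $\mathcal L_\theta$ be the conditional law of the data in a given group, averaged over $\ell$. Changing the size of one marker only transfers mass to or from the filler. So $\mathcal L_\theta$ is a polynomial of degree at most $D$ in that size.

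Let $\theta_\pm$ be the configurations with $\eta=\pm1$ and no markers. Compare their data laws with the null law that has $w=1$ and $g=1/2$. For fixed $\ell$, the likelihood ratio is at most $2^D$. Under the null, given the outcomes and which units are ordinary, these ratios have mean one and are independent across $\ell$. Their average has variance at most $J^{-4}$, so
$$\|\mathcal L_{\theta_+}-\mathcal L_{\theta_-}\|_1\le2J^{-2}. \tag{A.9}$$

*(ii) The recursion.* The configurations $\theta_\pm$ are almost indistinguishable, but they satisfy neither model. We repair each one by adding a marker. We then hide the repair by adding further configurations, which are repaired in their turn.

A *node* is a triple $(\theta,s,\omega)$ consisting of a configuration, a side and a positive weight. The two roots are $(\theta_+,1,1)$ and $(\theta_-,2,1)$. Given a node, let $\theta[\lambda]$ be $\theta$ with one more marker, of side $s$, value $e_s(\theta)$ and size $\lambda$. Then
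$$e_s(\theta[\lambda])=(1-\lambda)e_s(\theta),\qquad e_{3-s}(\theta[\lambda])=e_{3-s}(\theta). \tag{A.10}$$

Call a node *internal* if its depth is less than $D$ and $|e_s(\theta)|\le J^{3/4}$. Otherwise call it a *leaf*. An internal node has one child for each nonzero weight $c_i$ of Result 2. The child has configuration $\theta[\lambda_i]$ and weight $\omega|c_i|$. Its side is $s$ if $c_i<0$, and $3-s$ if $c_i>0$.

In every configuration the marker values are at most $J^{3/4}$ in absolute value. The total marker size is $O(D^3)$, which is below $\Lambda$ for large $J$. So all the configurations define valid groups.

Let $\Pi_s$ be the measure that gives weight $\omega$ to $\theta[1]$, for each internal node $(\theta,s,\omega)$ of side $s$. By (A.10), $e_s=0$ on the support of $\Pi_s$.

Put $\sigma_1=1$ and $\sigma_2=-1$. By (A.7), each internal node satisfies
$$\sigma_s\omega\mathcal L_{\theta[1]}=\sigma_s\omega\mathcal L_\theta-\sum_{\text{children }(\theta',s',\omega')}\sigma_{s'}\omega'\mathcal L_{\theta'} .$$
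The sum of these identities over internal nodes telescopes to
$$\int\mathcal L_\theta\,d\Pi_1-\int\mathcal L_\theta\,d\Pi_2=\mathcal L_{\theta_+}-\mathcal L_{\theta_-}-\sum_{\text{leaves}}\sigma_s\omega\mathcal L_\theta. \tag{A.11}$$

*(iii) Bounds on the recursion.* The nodes of depth $d$ have total weight at most $2\cdot8^{-d}$. Summing over these nodes, define
$$U_d=\sum\omega|e_s(\theta)|^{3/2},\qquad V_d=\sum\omega|e_{3-s}(\theta)|^{3/2}.$$
We have $U_0=V_0=2$. Treating separately the children that keep their side and those that change it, (A.10) gives
$$U_{d+1}\le\tau_-U_d+\tau V_d,\qquad V_{d+1}\le\tau_+U_d+\tau V_d .$$
By Result 2,
$$U_{d+1}+4\tau V_{d+1}\le\tfrac38(U_d+4\tau V_d).$$
Therefore $\sum_dU_d\le5$. A leaf either has depth $D$ or has $|e_s(\theta)|^{3/2}>J^{9/8}$. So the leaves have total weight at most
$$2\cdot8^{-D}+5J^{-9/8}=o(1/J). \tag{A.12}$$

Next let $m(\theta)=\sum\lambda|t|^{3/2}$, summed over the markers of $\theta$. Let $W_d=\sum\omega\,m(\theta)$, summed over the nodes of depth $d$. Then $W_0=0$ and $W_{d+1}\le\tau W_d+2U_d$, so $\sum_dW_d\le12$. Since $m(\theta[1])=m(\theta)+|e_s(\theta)|^{3/2}$,
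$$\int m\,d\Pi_s\le17. \tag{A.13}$$

*(iv) Conclusion.* Each $\Pi_s$ receives weight $1$ from its root and at most $2/7$ from the other nodes. Normalize $\Pi_s$, and draw the $J$ configurations independently from it.

By (A.13) and Markov's inequality, (4) holds with probability at least $0.99$. On that event the law belongs to $\mathcal M_s$. The mean of $\sigma_s\eta$ is at least $(1-2/7)/(1+2/7)=5/9$. By (A.8) and Chebyshev's inequality,
$$\sigma_s(\mu-\tfrac12)\ge\delta/8$$
with probability $1-o(1)$.

By (A.9), (A.11) and (A.12), the unnormalized data laws of one group differ by $o(1/J)$ in $L^1$. Their total masses are at least one, so normalizing at most doubles this distance. Given the memberships, the groups are independent. The two mixture laws of the full data therefore differ by $o(1)$ in total variation.

For any estimator $T$, it follows that $\sigma_s(T-1/2)\le0$ has probability at least $1/2-o(1)$ under mixture $s$, for some $s$. Discard the prior events excluded above, which have probability at most $0.01+o(1)$. For large $n$, some law in $\mathcal M_s$ then satisfies
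$$\Pr(|T-\mu|\ge\delta/8)\ge0.48 .\qquad∎$$
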